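\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\half}{\tfrac12}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\trace}{trace}

\title{Great circles and the quantum information bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barndorff-Nielsen and Gill (2000) proved that a curve of pure spin-half
states admits a single measurement attaining the quantum information bound at
every parameter value if and only if the curve lies on a great circle. They
derived this from the conditions for equality in the operator inequalities of
Braunstein and Caves.

We give an elementary proof that needs no operator inequality. The bound and
all its cases of equality come from the factorization $1-t^2=(1-t)(1+t)$, and
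the great circle comes from projecting the curve along one direction of the
measurement. The proof identifies all attaining measurements. It uses only one
continuous derivative, and equality on a dense set of parameter values is
enough to force a great circle.

We also give a short proof that a two-stage measurement attains the bound
asymptotically, whatever the shape of the curve.
\end{abstract}

\section{Introduction}

Barndorff-Nielsen and Gill (2000) asked when an optimal measurement of a
quantum state $\rho(\theta)$ can be chosen without knowing the scalar
parameter $\theta$. By the work of Braunstein and Caves (1994), the Fisher
information $i(\theta;M)$ of a measurement $M$ never exceeds Helstrom's (1967)
quantum information $I(\theta)$, and at each $\theta$ some measurement gives
equality. Barndorff-Nielsen and Gill found that for pure spin-half states with
$I(\theta)>0$, one $M$ can give equality for all $\theta$ precisely when the
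spin direction moves on a great circle. They described the measurements which
do so, and proposed a two-stage procedure for other models.

Their proof starts from the conditions for equality in a chain of three
inequalities, involving the square roots of the state and of the measurement
density. These conditions are specialized to pure states, reduced to rank one,
and translated into geometry by means of a $\theta$-dependent basis with a
suitable phase. The result is a plane for each $\theta$. The possible
intersections of the planes are then examined, and a rotation about a common
line is excluded, assuming that the planes vary smoothly and that the model is
identified. The operator conditions are also the starting point of the later
treatments known to us: the survey of Barndorff-Nielsen, Gill and Jupp (2003),
the study of mixed states by Luati (2004), and that of unitary models by
Toscano, Bastos and de Matos Filho (2017).

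In this note the whole operator argument is replaced by one inequality between
real numbers, \eqref{key} below, and the case analysis by the remark that a
vector parallel to its own derivative keeps its direction. The theorem, and
the geometric criterion for equality at a given $\theta$, belong to
Barndorff-Nielsen and Gill. Our contribution is the shorter route to them, and
its ingredients have precedents too. The description of a measurement by a
random vector of mean zero is standard. Taherpour, Taherpour and Khattab
(2026) use it, with the matrix version of our formula \eqref{fisher}, in a
minimax problem for an unknown spin direction. The cancellation in \eqref{key}
occurs in their calculation of the trace of the information matrix, and
underlies the spin-half case of the trace bound of Gill and Massar (2000). Our
geometric step is a spherical version of the exercise that a regular curve
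with concurrent tangents is straight (do Carmo 1976, Section 1-5).

Section 2 writes the two information numbers in terms of vectors in $\R^3$,
and Section 3 proves the theorem. Section 4, which is not needed for that
proof, treats the two-stage procedure and comments on vector parameters.

\section{Classical and quantum information for spin-half}

A measurement $M$ is an operator-valued probability measure on an arbitrary
measurable space. Its outcome has distribution $\trace\rho(\theta)M(\cdot)$.
If $p(x;\theta)$ is the density of this distribution with respect to a measure
$\mu$, and a dot denotes the derivative in $\theta$, the \emph{Fisher
information} and the \emph{quantum information} are
\[
 i(\theta;M)=\int_{\{p>0\}}\frac{\dot p^{\,2}}{p}\,\dd\mu ,
 \qquad I(\theta)=\trace\rho\lambda^2=\trace\dot\rho\lambda .
\]
Here the \emph{quantum score} $\lambda$ is a self-adjoint solution of
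$\dot\rho=\half(\rho\lambda+\lambda\rho)$. The two numbers do not depend on
the choice of $\mu$ or $\lambda$.

Consider a pure spin-half model
\[
 \rho(\theta)=\half\bigl(\one+u(\theta)\cdot\sigma\bigr),
 \qquad\theta\in\Theta ,
\]
where $\Theta$ is an interval, $\sigma$ is the vector of Pauli matrices, and
$u$ is a continuously differentiable curve on the unit sphere of $\R^3$.
Differentiation of $\rho^2=\rho$ shows that we may take
$\lambda=2\dot\rho=\dot u\cdot\sigma$. Its square is $|\dot u|^2\one$, so
$I(\theta)=|\dot u|^2$. As in the original theorem, we assume that
$I(\theta)>0$ for all $\theta$. Then $u$ and $v=\dot u/|\dot u|$ are
orthonormal. Write $\cP(\theta)$ for the plane they span, and $\cC(\theta)$
for its unit circle, the great circle tangent to the curve.

Given $M$, take for $\mu$ the probability measure $\half\trace M$. It
dominates $M$, and the density of $M$ is almost surely a nonnegative matrix of
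trace $2$. Thus
\begin{equation}\label{bloch}
 M(\dd x)=\bigl(\one+a(x)\cdot\sigma\bigr)\mu(\dd x),
 \qquad |a|\le1,\qquad \E a=0 ,
\end{equation}
the last relation because $M$ has total mass $\one$. Here and below, $\E$ and
`almost surely' refer to $\mu$, which does not involve $\theta$. Conversely,
every random vector $a$ in the unit ball with mean zero defines a measurement
by \eqref{bloch}. The component $\one+a\cdot\sigma$ is proportional to a
one-dimensional projector exactly when $|a|=1$, and $a$ is then its spin
direction. The outcome has density $p=1+a\cdot u$, and therefore
\begin{equation}\label{fisher}
 \frac{i(\theta;M)}{I(\theta)}=\E\,\frac{(a\cdot v)^2}{1+a\cdot u}\,.
\end{equation}
The denominator vanishes only for $a=-u$, where the quotient is to be read as
$0$.

\section{Uniform attainability of the information bound}

First fix $\theta$. Since $u,v$ are orthonormal and $|a|\le1$, we have
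$(a\cdot v)^2\le1-(a\cdot u)^2$, with equality exactly for $a\in\cC(\theta)$.
Division by $1+a\cdot u$ gives
\begin{equation}\label{key}
 \frac{(a\cdot v)^2}{1+a\cdot u}\ \le\ 1-a\cdot u .
\end{equation}
At $a=-u$ this holds strictly, the two sides being $0$ and $2$. The right-hand
side has expectation $1$. So by \eqref{fisher} we have
$i(\theta;M)\le I(\theta)$, and
\begin{equation}\label{crit}
 i(\theta;M)=I(\theta)\quad\Longleftrightarrow\quad
 a\in\cC(\theta)\setminus\{-u(\theta)\}\ \text{ almost surely}.
\end{equation}

Suppose that the curve lies on a great circle $\cC$, so that $\cC(\theta)=\cC$
for all $\theta$. The uniform distribution on $\cC$ has mean zero and no
atoms. By \eqref{bloch} and \eqref{crit} it defines a measurement which
attains the bound at every $\theta$.

Conversely, suppose that some $M$ attains the bound on a dense subset of
$\Theta$. Choose a point $b$ in the support of the distribution of $a$. Such a
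point belongs to every closed set of probability one. Hence $b\in\cC(\theta)$
on the dense subset, by \eqref{crit}, and then for all $\theta$, by
continuity. Project the curve along $b$:
\[
 w=u-(b\cdot u)\,b,\qquad \dot w=\dot u-(b\cdot\dot u)\,b .
\]
Both vectors lie on the line $\cP(\theta)\cap b^\perp$, so they are parallel.
On any interval where $w\ne0$, the direction $w/|w|$ therefore has derivative
zero, and the plane $\cP(\theta)=\operatorname{span}\{b,w\}$ is constant. The
zeros of $w$ are the points where $u=\pm b$, and these are isolated because
$\dot u\ne0$. Since $\cP(\theta)$ is continuous, it does not change across
them. Thus the curve lies in one plane through the origin.

This completes the proof of the theorem, in the following form. Its last
sentence is \eqref{crit} with $\cC(\theta)=\cC$.

\medskip\noindent
\textbf{Theorem.} \emph{For a continuously differentiable pure spin-half model
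on an interval, with $I(\theta)>0$ throughout, the following are equivalent:}
\begin{enumerate}
\item[(i)] \emph{some measurement $M$ has $i(\theta;M)=I(\theta)$ for all
 $\theta$;}
\item[(ii)] \emph{some measurement $M$ has $i(\theta;M)=I(\theta)$ for a dense
 set of $\theta$;}
\item[(iii)] \emph{the curve $u$ lies on a great circle $\cC$.}
\end{enumerate}
\emph{When they hold, a measurement attains the bound for all $\theta$ if and
only if almost all its components are proportional to projectors for spin
directions in $\cC$, and none of the directions $-u(\theta)$ carries positive
mass.}
\medskip

The condition on $-u(\theta)$ is automatic when $p(x;\theta)>0$ everywhere,
which is the assumption under which Barndorff-Nielsen and Gill classify the
attaining measurements. A simple measurement of spin along $b\in\cC$ has
$a=\pm b$ with probability $\half$ each. It attains the bound except at the
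isolated points where $u(\theta)=\pm b$ and the outcome is degenerate. By
(ii), tolerating such exceptional points admits no further models.

For example, let
\begin{equation}\label{example}
 u(\theta)=(\sin\eta\cos\theta,\ \sin\eta\sin\theta,\ \cos\eta),
\end{equation}
with $\eta\in(0,\pi)$ known. Then $I(\theta)=\sin^2\eta$, and the bound is
uniformly attainable only on the equator, $\eta=\pi/2$. To see why $I>0$ is
assumed, let a curve run up one meridian, come to rest at the north pole at
$\theta=0$, and leave along a perpendicular meridian. A measurement of
$\sigma_z$ attains the bound for small $\theta\ne0$ by \eqref{crit}, and at
$\theta=0$ both information numbers vanish.

Neither \eqref{key} nor the projection argument depends on the dimension of
the sphere, so the proof also covers mixed states. Let
$\rho=\half(\one+s\cdot\sigma)$ with $s$ continuously differentiable, $|s|<1$
and $\dot s\ne0$. Lift $s$ to $u=(s,\sqrt{1-|s|^2}\,)\in\R^4$, on the
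hemisphere of H\"ubner (1992) and Uhlmann (1996), and identify $a$ with
$(a,0)$. The quantum score is $-c\one+(\dot s+cs)\cdot\sigma$ with
$c=s\cdot\dot s/(1-|s|^2)$, so that
$I=|\dot s|^2+c\,s\cdot\dot s=|\dot u|^2$. Hence \eqref{fisher}--\eqref{crit}
hold unchanged, and uniform attainability forces the \emph{lifted} curve onto
a great circle. Conversely, such a circle meets $\R^3\times\{0\}$ in two
points $\pm b$, and a measurement of spin along $b$ attains the bound
everywhere. For mixed states in general dimension, see Nagaoka (2005) and
Spehner (2023). Note that a curve with $|s|$ constant lifts to one of constant
positive height, which is never an arc of a great circle. It therefore has no
uniformly attaining measurement, contrary to the remark closing Section 3 of
Luati (2004).

\section{Adaptive measurements and vector parameters}

When no measurement is uniformly optimal, Barndorff-Nielsen and Gill propose to
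estimate $\theta$ roughly from a few copies of the state, and to measure the
estimated quantum score on the others. They outline an argument for efficiency
based on maximum likelihood. Theorems about such procedures are given by
Hayashi and Matsumoto (2005) and by Gong and Bash (2024), under hypotheses on
the asymptotic behaviour of the second-stage estimator; see also Gill and
Massar (2000) and Girotti, Godley and Gu\c t\u a (2023). With the classical
method of moments in place of maximum likelihood, a complete proof is short.

Now let the Hilbert space be arbitrary and the interval $\Theta$ open. Assume
that $\rho$ is continuously differentiable in trace norm, that
$\lambda(\theta)$ is a bounded operator depending continuously on $\theta$ in
operator norm, and that $I>0$. The assumption on $\lambda$ follows from that
on $\rho$ for pure states, where $\lambda=2\dot\rho$, and for invertible states
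in finite dimension. As in the original proposal, suppose that $n_0=o(n)$ of
the $n$ copies have provided a consistent estimator
$\tilde\theta\in\Theta$. Measure the observable $\lambda(\tilde\theta)$ on each
remaining copy, and let $\bar Y$ be the average outcome. Put
\[
 g(s,t)=\trace\rho(s)\lambda(t),\qquad s,t\in\Theta ,
\]
and let $\hat\theta$ be the root $s$ of $g(s,\tilde\theta)=\bar Y$ nearest to
$\tilde\theta$. Take the smaller root in case of a tie, and put
$\hat\theta=\tilde\theta$ if there is no nearest root.

Fix the true value $\theta$ and write $I=I(\theta)$. Given $\tilde\theta=t$,
the outcomes are independent and identically distributed with mean
$g(\theta,t)$. For $t$ near $\theta$ they are uniformly bounded. Their variance
$\trace\rho(\theta)\lambda(t)^2-g(\theta,t)^2$ tends to $I$ as $t\to\theta$,
because $g(\theta,\theta)=\trace\dot\rho=0$. Lindeberg's central limit
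theorem, applied conditionally on $\tilde\theta$, thus shows that
\[
 Z_n=\sqrt n\,\bigl(\bar Y-g(\theta,\tilde\theta)\bigr)
\]
converges in distribution to $\mathcal N(0,I)$.

The derivative $\partial_sg(s,t)=\trace\dot\rho(s)\lambda(t)$ is continuous and
equals $I$ at $(\theta,\theta)$. Choose $\delta>0$ so that it is at least $I/2$
for $s,t$ in $J=[\theta-3\delta,\theta+3\delta]\subset\Theta$. With probability
tending to one, both $|\tilde\theta-\theta|$ and
$\epsilon_n=2|Z_n|/(I\sqrt n)$ are less than $\delta$. The equation then has
exactly one root in $J$, and it lies within $\epsilon_n$ of $\theta$. This root
is $\hat\theta$, since it is within $2\delta$ of $\tilde\theta$ and no point
outside $J$ is. The mean value theorem gives
$\sqrt n(\hat\theta-\theta)=Z_n/\partial_sg(s^*,\tilde\theta)$ for some $s^*$
within $\epsilon_n$ of $\theta$, and the denominator tends to $I$ in
probability. We conclude that, \emph{for every $\theta\in\Theta$,}
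\[
 \sqrt n\,(\hat\theta-\theta)\ \longrightarrow\
 \mathcal N\bigl(0,I(\theta)^{-1}\bigr)\quad\text{\emph{in distribution}}.
\]
So a procedure which does not depend on $\theta$ attains the bound
asymptotically. For spin-half the second stage is binomial, and a root of the
moment equation maximizes its likelihood. In example \eqref{example} we have
$g(s,t)=\sin^2\eta\,\sin(s-t)$, which leads to the arcsine estimator of
Barndorff-Nielsen and Gill.

Finally, consider a pure spin-half model with two parameters, whose quantum
information matrix $I_{jk}=\partial_ju\cdot\partial_ku$ is nonsingular. After a
linear change of parameters, the partial derivatives $v_1,v_2$ of $u$ at a
given point are orthonormal. Then \eqref{key} holds with numerator
$(a\cdot v_1)^2+(a\cdot v_2)^2$, and taking expectations gives
\[
 \trace\bigl(I(\theta)^{-1}i(\theta;M)\bigr)\le1 .
\]
This is the bound of Gill and Massar (2000) for one copy. Equality of the two
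matrices would make the trace equal to $2$, so no measurement attains the
matrix bound, even at a single point.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}

\item Barndorff-Nielsen O E and Gill R D 2000 Fisher information in quantum
statistics \textit{J.\ Phys.\ A} \textbf{33} 4481--4490;
\texttt{quant-ph/9808009}

\item Barndorff-Nielsen O E, Gill R D and Jupp P E 2003 On quantum statistical
inference \textit{J.\ R.\ Statist.\ Soc.\ B} \textbf{65} 775--816

\item Braunstein S L and Caves C M 1994 Statistical distance and the geometry
of quantum states \textit{Phys.\ Rev.\ Lett.} \textbf{72} 3439--3443

\item do Carmo M P 1976 \textit{Differential Geometry of Curves and Surfaces}
(Englewood Cliffs: Prentice-Hall)

\item Gill R D and Massar S 2000 State estimation for large ensembles
\textit{Phys.\ Rev.\ A} \textbf{61} 042312

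\item Girotti F, Godley A and Gu\c t\u a M 2023 Optimal estimation of pure
states with displaced-null measurements \texttt{arXiv:2310.06767}

\item Gong Z and Bash B A 2024 Two-stage quantum estimation and the asymptotics
of quantum-enhanced transmittance sensing \texttt{arXiv:2402.17922}

\item Hayashi M and Matsumoto K 2005 Statistical model with measurement degree
of freedom and quantum physics \textit{Asymptotic Theory of Quantum Statistical
Inference} ed M Hayashi (Singapore: World Scientific) Japanese original, 1998

\item Helstrom C W 1967 Minimum mean-squared error of estimates in quantum
statistics \textit{Phys.\ Lett.\ A} \textbf{25} 101--102

\item H\"ubner M 1992 Explicit computation of the Bures distance for density
matrices \textit{Phys.\ Lett.\ A} \textbf{163} 239--242

\item Luati A 2004 Maximum Fisher information in mixed state quantum systems
\textit{Ann.\ Statist.} \textbf{32} 1770--1779

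\item Nagaoka H 2005 On Fisher information of quantum statistical models
\textit{Asymptotic Theory of Quantum Statistical Inference} ed M Hayashi
(Singapore: World Scientific) Japanese original, 1987

\item Spehner D 2023 Bures geodesics and quantum metrology
\texttt{arXiv:2308.08706}

\item Taherpour A, Taherpour A and Khattab T 2026 Global minimax readout of a
qubit direction \texttt{arXiv:2608.16840}

\item Toscano F, Bastos W P and de Matos Filho R L 2017 Attainability of the
quantum information bound in pure state models \texttt{arXiv:1701.09144}

\item Uhlmann A 1996 Spheres and hemispheres as quantum state spaces
\textit{J.\ Geom.\ Phys.} \textbf{18} 76--92

\end{list}

\end{document}
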